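# A Short Proof for Dynamic L-Budget Clustering of Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In L-budget clustering, polygonal curves are to be covered by Fréchet balls of smallest radius whose centers have at most $L$ vertices in total. For a stream of planar curves with at most $L$ vertices each, Buchin et al. (SWAT 2024) give an $(8+\varepsilon)$-approximation with budget $(1+\varepsilon)L$, using $O(L\varepsilon^{-1})$ space and $O^*(L^3\log L+L^2\log(r^*/r_0))$ time per insertion. Here $r_0$ is the initial and $r^*$ the optimal radius, and $O^*$ suppresses the dependence on $\varepsilon$. We give a short proof of this theorem with a different algorithm: a greedy cover that restarts on its own centers whenever it exceeds the budget. The only results used without proof are basic facts about the Fréchet distance. For curves with at most $L$ vertices each, in any fixed dimension, we obtain an $8$-approximation with budget $L$, using $O(L)$ space and $O(L^3+L^2\log(r^*/r_0))$ time per insertion.

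**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** clustering, streaming, Fréchet distance, greedy simplification

## 1 Introduction

A summary of a stream of curves has to fit into memory, and its size is the total number of vertices of its centers. An algorithm that maintains such a summary must therefore decide both how many centers to keep and how much detail to give each. It must also revise these decisions after the input curves have been discarded.

For points only the first decision arises. The doubling algorithm of Charikar et al. [5] maintains an $8$-approximate $k$-center clustering in $O(k)$ space. McCutchen and Khuller [11] and Guha [7] reach the factor $2+\varepsilon$ by running several instances with staggered radii. In Guha's *streamstrapping* framework, an instance that fails is restarted on its own summary. Kale [10] applies this framework to knapsack center, where the centers are input points with fixed weights, and obtains an efficient $(17+\varepsilon)$-approximation. For curves, Buchin et al. [4] give static approximations for $k$ centers with $\ell$ vertices each.

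K. Buchin, M. Buchin, Gudmundsson, Plätz, Thiel and Wong [3] introduced *L-budget clustering*, in which the centers share one budget. Their main result [3, Theorem 16] is the streaming algorithm quoted in the abstract. To be able to coarsen a center later, it stores a geometric range of near-optimal simplifications for each cluster. These are computed by a dynamic program followed by a binary search with the exact planar algorithm of Guibas et al. [8]. Witness and radius information is kept for each simplification, and clusters are merged along a threshold graph.

We show that none of this machinery is needed. The optimal radius changes by at most $\delta$ when the input is replaced by a set within Hausdorff distance $\delta$. So once the guessed radius has grown by a large constant factor, the old centers can be treated as input curves. One greedy pass over them then does both the simplifying and the merging, and one invariant proves it correct. A constant number of staggered instances makes up for the large factor. This leaves enough slack to simplify curves by a plain left-to-right scan.

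The restarts and the staggered instances are the ideas of [7, 11]. The analysis of the greedy pass follows Hochbaum and Shmoys [9] and the static algorithm of [3], and the scan is due to Agarwal et al. [1]. Our contribution is to combine them into a direct proof. Like [3], we assume that each input curve has at most $L$ vertices. A comment in [3] also suggests staggered instances, on top of their algorithm, to obtain the factor $2+\varepsilon$. That claim is not part of their theorem, and we do not prove it.

**Overview.** Section 2 analyzes the scan. Section 3 defines the problem and treats a fixed radius. Section 4 gives the dynamic algorithm and proves the main result, Theorem 5.

## 2 Simplification

We work in Euclidean space of fixed dimension, on a real RAM. A *curve* $z=(p_1,\dots,p_m)$ is a polygonal curve with $\mathbf{cplx}(z)=m\ge1$ vertices, and $z[a,b]$ is its subcurve from $p_a$ to $p_b$. A *matching* of two curves is a simultaneous continuous traversal of both, from start to end, that never moves backwards. The Fréchet distance $\mathbf d_F$ is the least $r$ such that some matching keeps the two points within distance $r$. It is symmetric and satisfies the triangle inequality.

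We use two facts from Alt and Godau [2]. In them, a one-vertex curve counts as a degenerate edge.

**(F1)** For curves with $m$ and $m'$ vertices, $\mathbf d_F\le r$ can be decided in $O(mm')$ time. Processing the free-space diagram row by row takes $O(m+m')$ space.

**(F2)** The Fréchet distance of two curves is one of the following: the distance between their first vertices or their last vertices, the distance from a vertex of one to an edge of the other, or the distance from two distinct vertices of one to a point of the other that is equidistant from them.

Agarwal et al. [1] show that restricting a simplification to input vertices loses at most a factor $4$ in the error. They also show that greedy shortcutting loses at most a factor $2$ against the restricted optimum. The next lemma is a variant of these results. It compares the greedy scan directly with an arbitrary curve, so the two factors do not multiply.

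**Algorithm 1** Scan $\mathbf S(z,r)$.

```
Data: curve z = (p_1, ..., p_m), radius r ≥ 0
Result: a subsequence of the vertices of z
if all vertices are within 4r of p_1 then return (p_1)
keep p_1;  a ← 1
for b ← 2 to m − 1 do
    if d_F(z[a, b+1], segment p_a p_{b+1}) > 4r then
        keep p_b;  a ← b
keep p_m
return the kept vertices
```

▶ **Lemma 1.** *Algorithm 1 (Scan) takes $O(m^2)$ time and $O(m)$ space, and $\mathbf d_F(z,\mathbf S(z,r))\le4r$. Every curve $\sigma$ with $\mathbf d_F(z,\sigma)\le r$ has at least as many vertices as $\mathbf S(z,r)$.*

**Proof.** All claims are clear if the first line returns, so assume that it does not. Each test takes $O(m)$ time and space by (F1). Each output edge is an edge of $z$ or a shortcut found to be within $4r$ of its subcurve. This gives the distance bound.

The curve $\sigma$ is not a single point, since otherwise all vertices of $z$ would be within $2r$ of $p_1$. Using a matching of width at most $r$, fix a *partner* on $\sigma$ for each vertex and each edge midpoint of $z$. Let $a<b<m$, where $a$ and $b$ are consecutive kept indices. We claim that the midpoints $u$ of $p_ap_{a+1}$ and $v$ of $p_bp_{b+1}$ do not have their partners on the same edge of $\sigma$.

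Suppose they do. Then the partners $u',y_{a+1},\dots,y_b,v'$ of $u,p_{a+1},\dots,p_b,v$ lie in this order on a line. Define
$$y_a=2u'-y_{a+1},\qquad y_{b+1}=2v'-y_b .$$
Since $p_a=2u-p_{a+1}$ and $p_{b+1}=2v-p_b$, both $\|p_a-y_a\|$ and $\|p_{b+1}-y_{b+1}\|$ are at most $3r$. The points $y_a,\dots,y_{b+1}$ are still in order on the line, so $y_i=(1-t_i)y_a+t_iy_{b+1}$ with $0=t_a\le\dots\le t_{b+1}=1$. The point $x_i=(1-t_i)p_a+t_ip_{b+1}$ is within $3r$ of $y_i$. Hence it is within $4r$ of $p_i$ for $a<i\le b$, and it equals $p_i$ at both ends. Matching $p_i$ to $x_i$ and interpolating linearly shows that $z[a,b+1]$ is within $4r$ of the segment $p_ap_{b+1}$. But then $p_b$ would not have been kept. This proves the claim.

If $k$ vertices are kept, then $k-1$ of them start an edge of $z$. By the claim and the monotonicity of the matching, the midpoints of these edges have their partners on $k-1$ different edges of $\sigma$. Thus $\mathbf{cplx}(\sigma)\ge k$. ◀

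## 3 Static L-budget clustering

For finite sets or sequences of curves, let $\mathbf{cplx}(C)=\sum_{c\in C}\mathbf{cplx}(c)$ and
$$\mathbf{cost}(Z,C)=\max_{z\in Z}\min_{c\in C}\mathbf d_F(z,c),\qquad \mathbf{opt}(Z)=\min_{\mathbf{cplx}(C)\le L}\mathbf{cost}(Z,C).$$
The centers may be arbitrary curves. The minimum exists by compactness: there are finitely many ways to split the budget, the vertices may be confined to a large ball, and the cost is continuous in them. Adding curves to $Z$ never decreases $\mathbf{opt}(Z)$.

The Hausdorff distance between two sets of curves is $\mathbf d_H(A,B)=\max\{\mathbf{cost}(A,B),\mathbf{cost}(B,A)\}$. It satisfies the triangle inequality, and it does not grow when the same curve is added to both sets. Using the optimal centers of $B$ for $A$ gives
$$\mathbf{opt}(A)\le\mathbf{opt}(B)+\mathbf d_H(A,B).\tag{1}$$

For a fixed radius we cover the curves greedily, in the order given.

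**Algorithm 2** Cover$(C,Q,r)$.

```
Data: centers C, sequence of curves Q, radius r ≥ 0
Result: C, extended to cover Q
for z in Q do
    if d_F(z, c) > 6r for all c in C then add S(z, r) to C
return C
```

We write $G_r(Q)$ for Cover$(\emptyset,Q,r)$. Each new center is a subsequence of the curve that created it, so the output has complexity at most $\mathbf{cplx}(C)+\mathbf{cplx}(Q)$. In all our calls this sum is at most $2L$. By (F1) and Lemma 1, each call then takes $O(L^2)$ time and $O(L)$ space.

▶ **Lemma 2.** *For every nonempty sequence $Q$ and every $r\ge0$:*

*(a) $\mathbf d_H(Q,G_r(Q))\le6r$.*

*(b) If $r\ge\mathbf{opt}(Q)$, then $\mathbf{cplx}(G_r(Q))\le L$.*

**Proof.** Call $z$ a *witness* if $\mathbf S(z,r)$ is added. Each center is within $4r$ of its witness, and each other curve is within $6r$ of a center. This gives (a).

For (b), a witness $z'$ that comes after a witness $z$ satisfies
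$$\mathbf d_F(z',z)\ge\mathbf d_F(z',\mathbf S(z,r))-\mathbf d_F(z,\mathbf S(z,r))>6r-4r=2r.$$
Assign to each witness an optimal center within distance $r$. Different witnesses then get different centers. By Lemma 1, $\mathbf S(z,r)$ has no more vertices than the center assigned to $z$. Summing over the witnesses gives (b). ◀

## 4 Dynamic L-budget clustering

Curves with at most $L$ vertices each now arrive one at a time. Let $Z$ be the sequence received so far and $r^*=\mathbf{opt}(Z)$. After each insertion we report a clustering, that is, a set of centers and a radius with which they cover $Z$.

We first need a positive initial radius. At the start of the stream we maintain $G_0(Z)$, with one call to Algorithm 2 per curve. As long as it fits the budget, it is a clustering of radius $0$. When it first exceeds the budget, we set $P_0=G_0(Z)$. Then $\mathbf{cplx}(P_0)\le2L$, and Lemma 2 gives $\mathbf d_H(P_0,Z)=0$ and $r^*>0$. Replacing the curves received so far by $P_0$ changes no cost, now or later. We may therefore assume that the stream begins with $P_0$.

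Let $V$ be the set of vertices of $P_0$. It contains at least two points, since $r^*>0$. Let $\mu$ be the least positive distance from a point of $V$ to a segment, possibly degenerate, with endpoints in $V$. We set $r_0=\mu/13$. Trying all triples computes it in $O(L^3)$ time and $O(L)$ space. (Cheng et al. [6] also use vertex-to-segment distances as an initial lower bound, for streaming simplification.)

▶ **Lemma 3.** *We have $0<r_0<\mathbf{opt}(P_0)$.*

**Proof.** By (F2), two curves with vertices in $V$ have Fréchet distance $0$ or at least $\mu/2$. The centers $G_{r_0}(P_0)$ have their vertices in $V$ and cover $P_0$ with radius $6r_0<\mu/2$, hence with radius $0$. As $\mathbf{opt}(P_0)>0$, they exceed the budget. Now apply Lemma 2(b). ◀

From here on we work with *instances*. An instance stores only a radius $r>0$ and a set of centers $C$, which is initially empty. Fix
$$\alpha=(5/4)^{22}>121.$$

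**Algorithm 3** Insertion.

```
Data: instance (r, C), new curve z
Result: the updated instance
P ← C followed by z
C ← Cover(C, (z), r)
while cplx(C) > L do
    r ← αr
    C ← Cover(∅, P, r)
```

▶ **Lemma 4.** *Let $Z$ be the sequence inserted into an instance so far, including the current curve. Algorithm 3 (Insertion) enters the loop body only if $r<\frac{20}{19}\mathbf{opt}(Z)$. It terminates with $\mathbf{cplx}(C)\le L$ and $\mathbf d_H(Z,C)\le\frac{121}{20}r$.*

**Proof.** We show by induction that the following holds whenever the loop condition is tested:
$$C=G_r(Q)\quad\text{for some sequence }Q\text{ with }\mathbf d_H(Q,Z)\le r/20.\tag{2}$$
The sequence $Q$ is not stored. By Lemma 2(a), statement (2) implies $\mathbf d_H(Z,C)\le6r+r/20=\frac{121}{20}r$.

For the first test of an insertion, append $z$ to the previous $Q$, which is empty for the first insertion. Both $Q$ and $Z$ gain the same curve, so (2) holds.

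For a later test, take $Q=P$. Let $s$ be the radius before this insertion, so that $r\ge\alpha s>121s$. The old centers were within Hausdorff distance $\frac{121}{20}s$ of the old input, or both were empty. Adding $z$ to both gives $\mathbf d_H(P,Z)\le\frac{121}{20}s\le r/20$. This proves (2).

If the loop body is entered, then $\mathbf{cplx}(G_r(Q))>L$. By Lemma 2(b) and (1),
$$r<\mathbf{opt}(Q)\le\mathbf{opt}(Z)+r/20,$$
so $r<\frac{20}{19}\mathbf{opt}(Z)$. Since $r$ grows geometrically, the loop ends, and then $\mathbf{cplx}(C)\le L$. ◀

A single instance may overshoot $r^*$ by a factor of about $\alpha$. Staggering the initial radii prevents all instances from doing so at once.

**Algorithm 4** Main.

```
Data: stream of curves with at most L vertices each, budget L
Result: a clustering after each curve
report G_0(Z) with radius 0 as long as it fits the budget
when it first does not:
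    compute P_0 and r_0
    create 22 instances with radii (5/4)^j r_0, for j = 0, ..., 21
    insert the curves of P_0 into every instance
from then on:
    insert each new curve into every instance
    report C with radius 121r/20, for the instance (r, C) with least r
```

▶ **Theorem 5.** *Consider a stream of curves in fixed dimension, each with at most $L$ vertices. Algorithm 4 (Main) maintains a clustering of complexity at most $L$ and radius at most $8r^*$ in $O(L)$ space. An insertion takes $O(L^3+L^2\log(r^*/r_0))$ time, and the first $n$ insertions together take $O(nL^2+L^3+L^2\log(r^*/r_0))$ time. Here $r_0$ is the initial radius, and the logarithmic term is absent while $r^*=0$.*

**Proof.** Before the instances are created, the radius is $0$ and an insertion takes $O(L^2)$ time. Afterwards $r_0<r^*$ by Lemma 3. By Lemma 4, the reported centers fit the budget and cover $Z$ with the reported radius.

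The radius of an instance is either its initial value, which is below $\alpha r_0$, or $\alpha$ times a value at which it entered the loop body. By Lemma 4, and since $r^*$ never decreases, all radii are below $\frac{20}{19}\alpha r^*$. The radius of instance $j$ has the form $(5/4)^ir_0$ with $i\equiv j\pmod{22}$. The $22$ exponents are thus distinct, and the largest radius is at least $(5/4)^{21}$ times the least radius $r$. Hence $r<\frac54\cdot\frac{20}{19}r^*$, and the reported radius is
$$\frac{121}{20}\,r<\frac{121}{20}\cdot\frac54\cdot\frac{20}{19}\,r^*=\frac{605}{76}\,r^*<8r^*.$$

Each instance stores $O(L)$ vertices. Its radius stays between $r_0$ and $\frac{20}{19}\alpha r^*$, so it executes the loop body $O(1+\log(r^*/r_0))$ times over the whole stream. Each execution takes $O(L^2)$ time, as does the rest of Algorithm 3. Computing $r_0$ and inserting the at most $2L$ curves of $P_0$ adds $O(L^3)$ time, once. ◀

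Theorem 5 meets every bound of [3, Theorem 16] for every $0<\varepsilon\le1$, and so it implies that theorem.

▶ Remark 6. The analysis of the instances uses only $0<r_0\le r^*$. If a positive initial radius $r_0$ is supplied, we can create the instances at once. Whenever $r_0\le r^*$, the guarantees of Theorem 5 then hold without the $L^3$ terms. Neither (F2) nor Lemma 3 is needed in this case.

▶ Remark 7. The constants $1/20$, $5/4$ and $22$ can be replaced by any $\delta\in(0,1)$, $q>1$ and integer $k$ with $q^k\ge(6+\delta)/\delta$. The same proof gives the ratio $q(6+\delta)/(1-\delta)$. For $0<\varepsilon\le1$, the choice $\delta=\varepsilon/20$ and $q=1+\delta$ yields a $(6+\varepsilon)$-approximation. Time and space grow by the factor $k=O(\varepsilon^{-1}\log(2/\varepsilon))$.

## 5 Conclusion

For curves with at most $L$ vertices, an $8$-approximate L-budget clustering can be maintained by a constant number of greedy covers, each restarted on its own centers. The proof rests on one geometric lemma, one packing argument and one invariant. Since only one version of each center is stored, the resource augmentation and the factor $\varepsilon^{-1}$ in the space disappear. We have not tried to optimize the constants, and we leave open the best ratio achievable in $O(L)$ space.
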